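# A Minimax Analysis of Logic Sampling with Bounded Likelihoods

Claude

*Autonomous unpublished manuscript*

Logic sampling estimates posterior probabilities in a belief network by simulating the network and discarding each trial that contradicts the findings. Chavez and Cooper [1] showed that on the order of $1/p'$ trials suffice, where $p'$ is the product of the smallest likelihoods of the individual findings. We ask how far any other way of scoring the trials can improve that bound. The scoring rule sees complete, independent trials, but knows the probability table of each finding only through its range; the tables may be of any size. Suppose that $m$ findings have likelihoods in $[a,b]$, and fix the error and the confidence. We prove that $(1/p')^{(b-a)/(b+a)+o(1)}$ trials are necessary and sufficient as $m\to\infty$ and $a\to0$ with $b/a>1$ fixed. The result extends to any fixed number of different ranges. For fixed $a<b$, we show that the bound $1/p'$ is optimal up to a constant when $b=1$, and is exponentially too large when $b<1$. The lower bounds require no complexity-theoretic assumption.

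## 1.0 Introduction

Let $F$ be a set of $m$ findings in a belief network. Suppose that finding $j$ takes its observed value with a probability between $a_j$ and $b_j$, whatever the values of its parents. The probability $p=P(F)$ then lies between

$$p'=\prod_j a_j\qquad\text{and}\qquad p''=\prod_j b_j .$$

Henrion's logic sampling [2] simulates every node and keeps the *successful* trials, those that reproduce all the findings. Chavez and Cooper [1] used $p'$ and $p''$ to bound its cost before any simulation is done. At fixed confidence, their bound for interval error $\alpha$ has order $1/(\alpha^2p')$.

Likelihood weighting [3, 4] and the bounded-variance algorithm of Dagum and Luby [5] replace $1/p'$ by the ratio $\Gamma=p''/p'$. Those algorithms read the likelihood of every finding in every trial. Logic sampling needs only to simulate the findings, and the same property accounts for the use of rejection methods in likelihood-free inference [6]. We know of no earlier worst-case bound below order $1/p'$ when only the trials and the ranges $[a_j,b_j]$ are available.

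We show that the cost in that setting is governed by the *contrast* of each finding,

$$\theta_j=\frac{b_j-a_j}{b_j+a_j}.$$

Suppose that the findings have a fixed number of distinct ranges, and that the total contrast of the findings in each range is large. Theorem 1 then determines the logarithm of the optimal number of trials within a constant factor. If, in addition, the $a_j$ tend to zero with the ratios $b_j/a_j$ fixed, the optimal number is

$$\Big(\prod_j a_j^{-\theta_j}\Big)^{1+o(1)}. \tag{1}$$

For a single range, Theorem 2 supplies the leading constant in the growth rate. When $b=2a$ and $a$ is small, for example, the worst-case cost of logic sampling grows by a factor of $1/a$ per finding. The best possible factor is asymptotic to $(243/(16a))^{1/3}\approx2.48\,a^{-1/3}$. Theorem 3 shows that, for every fixed range with $a<b<1$, the optimal cost is exponentially smaller than $1/p'$ and exponentially larger than $\Gamma$.

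## 2.0 Methods and Procedures

Fix ranges $0<a_j<b_j\le1$. (A finding with $a_j=b_j$ does not affect the posterior and can be dropped.) We consider all belief networks with finite-valued nodes whose findings respect these ranges and have no children. The last condition loses no generality. If a finding has children, we pass them its observed value in place of its simulated value, which changes neither $p$ nor any posterior.

A *scoring rule* is any function, possibly randomized, of $n$ independent complete trials. It may also use the graph, the observed values, the ranges, and the tables of all nodes other than the findings. Let $\mu$ be the posterior probability that a specified unobserved node takes a specified value. Given $0<\alpha<\frac12<\omega<1$, we define $N^*$ to be the least $n\ge1$ for which some scoring rule returns an estimate $\hat\mu$ satisfying

$$P(|\hat\mu-\mu|\le\alpha)\ge\omega \tag{2}$$

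on every network in the class.

Let $Y_j$ indicate that finding $j$ takes its observed value in a trial. Given the other nodes, the $Y_j$ are independent, with means $x_j\in[a_j,b_j]$. We write $P_x$ and $E_x$ for this product distribution and its expectation, and $P_a$ and $E_a$ when $x_j=a_j$ for all $j$. Put $w(x)=\prod_jx_j$. If $I$ indicates the queried value, then $p=E(w)$ and $\mu=E(wI)/p$.

Logic sampling gives a trial the score $\prod_jY_j$, which is unbiased for $w$. Our first lemma allows a small relative bias.

**LEMMA 1.**

Let $s:\{0,1\}^m\to\mathbb R$ satisfy $|E_x(s)/w(x)-1|\le\alpha/4$ for all $x\in\prod_j[a_j,b_j]$, and let $M=E_a(s^2)/p'^2$. Then

$$N^*\le\left\lceil\frac{128M}{\alpha^2}\right\rceil\left\lceil8\ln\frac1{1-\omega}\right\rceil. \tag{3}$$

With probability at least $\omega$, the same trials also yield $p$ to within relative error $\alpha/2$.

**Proof.** For every outcome $y$,

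$$\frac{P_x(y)}{w(x)}=\prod_{j:\,y_j=0}\frac{1-x_j}{x_j}\le\frac{P_a(y)}{p'}.$$

Hence $E(s^2)\le pp'M\le p^2M$ in every network.

Take $\lceil128M/\alpha^2\rceil$ trials, and let $S_0$ and $S_1$ be the sample means of $s$ and $s(I-\mu)$. The estimate $\sum sI/\sum s$ has error $S_1/S_0$. Because $E(w(I-\mu))=0$, the expectations of $S_0$ and $S_1$ lie within $\alpha p/4$ of $p$ and $0$, respectively. By Chebyshev's inequality, each mean departs from its expectation by more than $\alpha p/4$ with probability at most $1/8$. Thus, with probability at least $3/4$, both $|S_0-p|$ and $|S_1|$ are at most $\alpha p/2$, and then $|S_1/S_0|\le\alpha$.

Repeat the experiment $k$ times and take medians. Hoeffding's inequality bounds the failure probability by $e^{-k/8}$. Q.E.D.

The usual score has $M=1/p'$. To improve on it, we first consider a *block* of $m$ findings with a common range $[a,b]$. Define

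$$q=\frac ab,\qquad\theta=\frac{1-q}{1+q},\qquad T=m\theta,\qquad A=\frac{1-a}a,\qquad\kappa=\frac A\theta. \tag{4}$$

Since $b\le1$, we have $\kappa\ge(1+a)/a>2$. For $0<\epsilon\le\frac14$, let $\ell=\ln((2+T)/\epsilon)$, which exceeds $2$, and put

$$d^+=\big\lceil T+2\sqrt{T\ell}+2\ell\big\rceil,\qquad d^-=\max\big\{0,\big\lfloor T-2\sqrt{T\ell}\big\rfloor\big\}. \tag{5}$$

We write $[t^l]$ for the coefficient of $t^l$ in a Taylor series about $0$. We shall twice use the following consequence of Taylor's theorem:

$$r\ln r-r+1\ge\frac{(r-1)^2}{2\max(1,r)}\qquad(r>0). \tag{6}$$

**LEMMA 2.**

Let $d=d^+$. A block has a score $s$ such that $|E_x(s)/w(x)-1|\le\epsilon$ for all $x\in[a,b]^m$, and

$$M\le\sum_{i=0}^d\binom di^2\binom mi\big((1+q)^2A\big)^i\le(20\kappa)^d. \tag{7}$$

**Proof.** Put $R=d/T>1$. Let $U>1$ solve $U-q/U=(1-q)R$, and let $h=q/(UR)$. Define

$$\zeta(t)=\frac{(1+h)t}{1+ht},\qquad G(y,t)=\prod_{j=1}^m\big(a+(y_j-a)\zeta(t)\big),\qquad s(y)=\sum_{l=0}^d[t^l]\,G(y,t). \tag{8}$$

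The function $G$ equals the a priori bound $p'$ at $t=0$ and the usual score at $t=1$.

To bound the bias, consider

$$\bar G(t)=\frac{E_x(G(Y,t))}{w(x)}=\prod_j\Big(\zeta(t)+\frac a{x_j}\big(1-\zeta(t)\big)\Big).$$

This function is analytic on $|t|\le R$, and $\bar G(1)=1$. Since $q\le a/x_j\le1$, each factor is a convex combination of $1$ and

$$q+(1-q)\zeta(t)=\frac{q+(1-q+h)t}{1+ht}=U\,\frac{q/U+t/R}{1+(q/U)(t/R)}.$$

Here we used $1-q+h=U/R$. The last expression has modulus $U$ on $|t|=R$. Writing $U=e^\lambda$, we find

$$(1-q)R=(1-q)\cosh\lambda+(1+q)\sinh\lambda\ge(1-q)+(1+q)\lambda,$$

so $\lambda\le\theta(R-1)$. Therefore $|\bar G|\le U^m\le e^{d-T}$ on $|t|=R$. Cauchy's estimate and (6) give

$$\left|\frac{E_x(s)}{w(x)}-1\right|\le e^{d-T}\sum_{l>d}R^{-l}\le\frac T{d-T}\exp\left(-\frac{(d-T)^2}{2d}\right).$$

By (5), $d-T\ge1$ and $(d-T)^2\ge4T\ell+2\ell(d-T)\ge2\ell d$. The bias is thus at most $Te^{-\ell}\le\epsilon$.

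To bound $M$, expand the product in (8):

$$s(y)=a^m\sum_{S\subseteq\{1,\dots,m\}}c_{|S|}\prod_{j\in S}\frac{y_j-a}a,\qquad c_i=\sum_{l=0}^d[t^l]\,\zeta(t)^i.$$

Under $P_a$, the products are orthogonal and have second moments $A^{|S|}$. We have $c_0=1$, and $c_i=0$ for $i>d$. For $1\le i\le d$, the inequality $h<q<1$ gives

$$|c_i|\le(1+h)^i\sum_{l=0}^{d-i}\binom{i+l-1}l\le(1+q)^i\binom di.$$

This proves the first inequality in (7). Finally, $m\le d/\theta$ implies $\binom mi\le\theta^{-i}d^i/i!\le\theta^{-i}e^d$. The sum in (7) is therefore at most

$$e^d\sum_i\binom di^2(4\kappa)^i\le e^d(1+2\sqrt\kappa)^{2d}\le(20\kappa)^d,$$

because $\kappa>2$ and $e(2+2^{-1/2})^2<20$. Q.E.D.

We turn to lower bounds, beginning again with arbitrary ranges. For a set $V$ of findings, let $P_V$ be the product distribution with means $b_j$ on $V$ and $a_j$ elsewhere. The probability of success under $P_V$ is $p'\gamma_V$, where $\gamma_V=\prod_{j\in V}b_j/a_j$. Put $\eta=(\frac12-\alpha)/4$. We call a real function $\Delta(V)$, with positive and negative parts $\Delta^+$ and $\Delta^-$, a *witness* if

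$$\sum_V\Delta(V)=0,\qquad\sum_V\Delta^+(V)\gamma_V\ge1,\qquad\sum_V\Delta^-(V)\gamma_V\le\eta. \tag{9}$$

The effect of $\Delta$ on the distribution of one trial is measured by

$$W=\sum_y\frac1{P_a(y)}\Big(\sum_V\Delta(V)P_V(y)\Big)^2. \tag{10}$$

**LEMMA 3.**

Every witness gives $N^*\ge4\eta^2(2\omega-1)^2/W$.

**Proof.** The parts $\Delta^+$ and $\Delta^-$ have the same total mass, which is at most $\eta$ because $\gamma_V\ge1$. Complete $\Delta^\pm/(2\eta)$ to probability distributions $\nu_\pm$ by adding mass at $V=\emptyset$. The added mass is the same for both signs and is at least $\frac12$.

Let $Q_\pm=\sum_V\nu_\pm(V)P_V$. Then $Q_\pm\ge P_a/2$, so the $\chi^2$ divergence between $Q_+$ and $Q_-$, in either order, is at most $W/(2\eta^2)$. The Kullback–Leibler divergence is no larger. At the successful outcome $\mathbf 1$, conditions (9) give $Q_+(\mathbf 1)\ge p'/(2\eta)$ and $Q_-(\mathbf 1)\le3p'/2$. Hence

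$$\frac{Q_-(\mathbf 1)}{Q_+(\mathbf 1)+Q_-(\mathbf 1)}\le3\eta<\tfrac12-\alpha. \tag{11}$$

For each sign $\sigma$, we construct a random two-level network. Its roots are a uniform sign $X$ and a uniform $Z\in\{1,\dots,L\}$. Each finding is binary and has both roots as parents. Independently for each value of $(X,Z)$, draw a set $V$ from $\nu_{\sigma X}$. In the corresponding row of its table, give finding $j$ the likelihood $b_j$ if $j\in V$, and $a_j$ otherwise. The query is $\mu=P(X=+\mid F)$. Apart from the trials, nothing that the scoring rule receives depends on $\sigma$ or on these draws.

As $L\to\infty$, the law of large numbers shows that $\mu$ converges in probability to $Q_\sigma(\mathbf 1)/(Q_+(\mathbf 1)+Q_-(\mathbf 1))$. Suppose that a rule satisfies (2) with $n$ trials. By (11), comparing $\hat\mu$ with $\frac12$ identifies $\sigma$ with probability at least $\omega-o(1)$ under either sign.

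With probability at least $1-n^2/L$, the $n$ values of $Z$ are distinct. Given such root values, the vectors $Y$ are independent, with distributions $Q_{\sigma X}$. The trials are therefore within total variation $n^2/L$ of $n$ independent trials having uniform roots and $Y\sim Q_{\sigma X}$. Pinsker's inequality yields

$$2\omega-1\le\sqrt{\frac{nW}{4\eta^2}}+o(1).$$

Let $L\to\infty$. Q.E.D.

For a single block, we shall make $W$ small by making the low-order moments of $\Delta$ vanish. The next lemma shows that nearly $T$ moments can vanish, which matches the degree of the score in Lemma 2.

**LEMMA 4.**

Suppose that $d=d^-\ge1$. There are real numbers $D_0,\dots,D_m$ with $D_m=1$ and $\sum_{J<m}|D_J|\le\epsilon$, such that the moments

$$k_i=\sum_{J=0}^mD_J\,q^J\binom Ji \tag{12}$$

vanish for $0\le i<d$.

**Proof.** Let $\mathcal E\subset\ell^2$ be the real span of the sequences $\big(q^J\binom Ji\big)_{J\ge0}$ with $0\le i<d$. Their generating functions are $(qu)^i/(1-qu)^{i+1}$. Thus $\mathcal E$ corresponds to the $d$-dimensional space of polynomials of degree less than $d$ divided by $(1-qu)^d$. This space contains

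$$\psi_l(u)=\frac{\sqrt{1-q^2}}{1-qu}\,\beta(u)^l\quad(0\le l<d),\qquad\text{where}\quad\beta(u)=\frac{u-q}{1-qu}.$$

On the unit circle, $|\beta|=1$, and $(1-q^2)/|1-qu|^2$ is the Poisson kernel at $q$. Since $\beta(q)=0$, Parseval's identity shows that the coefficient sequences $(\psi_{l,J})_{J\ge0}$ form an orthonormal basis of $\mathcal E$.

Summing a geometric series gives $\sum_{l\ge0}\psi_l(u)t^l=\sqrt{1-q^2}/(1+qt-u(q+t))$. Consequently,

$$\psi_{l,J}=[t^l]\,\frac{\sqrt{1-q^2}}{1+qt}\left(\frac{q+t}{1+qt}\right)^J. \tag{13}$$

Put $r=d/T$. On the circle $|t|=r$,

$$\left|\frac{q+t}{1+qt}\right|\le\frac{q+r}{1+qr}=1-\frac{(1-q)(1-r)}{1+qr}\le e^{-\theta(1-r)}.$$

We have $T-d\ge2\sqrt{T\ell}\ge1$. It follows that $1/(1-r)\le T$ and, by (6), that $r^{-d}e^{-T(1-r)}\le e^{-2\ell}$. Also, $1-q^2\le4\theta$. For $l<d$ and $J\ge m$, Cauchy's estimate applied to (13) now gives

$$|\psi_{l,J}|\le2\sqrt\theta\,Te^{-2\ell}\,e^{-\theta(1-r)(J-m)}.$$

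Expand $f\in\mathcal E$ in this basis and apply the Cauchy–Schwarz inequality. Since $d\le T$,

$$f_J^2\le4\theta T^3e^{-4\ell}\,e^{-2\theta(1-r)(J-m)}\,\|f\|^2\qquad(J\ge m). \tag{14}$$

The inequality $1-e^{-2z}\ge z/2$ on $[0,1]$ shows that the geometric factors in (14) sum to at most $2T/\theta$. Hence

$$\sum_{J\ge m}f_J^2\le8T^4e^{-4\ell}\|f\|^2\le8\epsilon^4\|f\|^2\le\tfrac12\|f\|^2,$$

and so $\|f\|^2\le2\sum_{J<m}f_J^2$. Substituting into (14) at $J=m$, and recalling that $\theta=T/m$, we obtain

$$f_m^2\le\frac{8\epsilon^4}m\sum_{J<m}f_J^2\le\frac{\epsilon^2}m\sum_{J<m}f_J^2.$$

The map $(f_0,\dots,f_{m-1})\mapsto-f_m$ is therefore a well-defined linear functional on a subspace of $\mathbb R^m$, with norm at most $\epsilon/\sqrt m$. Let $(D_0,\dots,D_{m-1})$ be the vector in that subspace that represents it. Then $\sum_{J<m}|D_J|\le\epsilon$. With $D_m=1$, we have $\sum_{J\le m}D_Jf_J=0$ for all $f\in\mathcal E$. Q.E.D.

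Using these numbers, define

$$\Delta(V)=D_{|V|}\,q^{|V|}\Big/\binom m{|V|}. \tag{15}$$

The sum of $\Delta$ is $k_0=0$. The quantity $\Delta(V)\gamma_V$ equals $1$ when $V$ is the whole block, and its absolute values on the other sets sum to at most $\epsilon$. Thus $\Delta$ is a witness whenever $\epsilon\le\eta$.

To evaluate $W$, let

$$\chi_j=\frac{y_j-a}{\sqrt{a(1-a)}},\qquad\rho=\frac{b-a}{\sqrt{a(1-a)}}=\frac{q^{-1}-1}{\sqrt A}.$$

Then $P_V/P_a=\prod_{j\in V}(1+\rho\chi_j)$, and the products of distinct $\chi_j$ are orthonormal under $P_a$. A uniformly chosen set of size $J$ contains a given set of size $i$ with probability $\binom Ji/\binom mi$. It follows that

$$W=\sum_{i=d}^m\rho^{2i}k_i^2\Big/\binom mi. \tag{16}$$

The binomial theorem gives $\binom Ji(q^{-2}-1)^i\le q^{-2J}$. Therefore

$$k_i^2\le(1+\epsilon)^2\max_{J\le m}\,q^{2J}\binom Ji^2\le2\binom mi(q^{-2}-1)^{-i}.$$

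Because $\rho^2/(q^{-2}-1)=1/\kappa<\frac12$, we conclude that

$$W\le4\kappa^{-d^-}. \tag{17}$$

Now suppose that the findings form $K$ blocks, and take

$$\epsilon=\frac{\min(\alpha,\frac12-\alpha)}{8K}. \tag{18}$$

Then $(1+\epsilon)^K-1\le2K\epsilon\le\min(\alpha/4,\eta)$.

For the upper bound, multiply the scores of the blocks. The blocks are independent under $P_x$, so the product has relative bias at most $\alpha/4$, and the values of $M$ multiply. For the lower bound, multiply the functions (15), using the unit mass at $\emptyset$ for each block with $d^-=0$. If some block has $d^-\ge1$, the product satisfies (9), and the values of $W$ multiply. If no block does, the lower bound below is less than $1$. Lemmas 1 and 3 thus establish our main result.

**THEOREM 1.**

Suppose that the findings form $K$ blocks. For block $g$, define $T_g$, $\kappa_g$, and $d_g^\pm$ by (4), (5), and (18). There is an absolute constant $C$ such that

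$$4^{1-K}\eta^2(2\omega-1)^2\prod_{g=1}^K\kappa_g^{\,d_g^-}\;\le\;N^*\;\le\;\frac C{\alpha^2}\ln\Big(\frac1{1-\omega}\Big)\prod_{g=1}^K(20\kappa_g)^{d_g^+}. \tag{19}$$

Fix $K$, $\alpha$, and $\omega$, and let every $T_g$ tend to infinity while the ranges vary in any way. Then $d_g^\pm=(1+o(1))T_g$, and (19) gives

$$1-o(1)\;\le\;\frac{\ln N^*}{\sum_gT_g\ln\kappa_g}\;\le\;1+\frac{\ln20}{\min_g\ln\kappa_g}+o(1). \tag{20}$$

The right side is at most $5.33+o(1)$, and it tends to $1$ whenever every $\kappa_g\to\infty$. Two such cases are of particular interest.

- *Rare findings.* If each $a_g\to0$ with $b_g/a_g$ fixed, then $\ln\kappa_g=\ln(1/a_g)+O(1)$, and (20) becomes (1).
- *Weak findings.* For one block, let $b\downarrow a$ with $a$ fixed and $\Gamma=(b/a)^m\to\infty$. Then $T\sim\frac12\ln\Gamma$, and $N^*=\Gamma^{(1/2+o(1))\ln(1/(b-a))}$. No fixed power of $\Gamma$ suffices.

For one block of rare findings, the same score and witness give a finer result. Fix $q$, $\alpha$, and $\omega$. We let $m\to\infty$ first, and then let $a\to0$.

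For the upper bound, take $d=d^+$, which is less than $m$ when $m$ is large. For $i\le d$, we have $\binom mi\le\binom md\big(\frac d{m-d}\big)^{d-i}$. Thus (7) gives

$$M\le\binom md\left((1+q)\sqrt A+\sqrt{\frac d{m-d}}\right)^{2d}. \tag{21}$$

For the lower bound, take $d=d^-$ and put $D(u)=\sum_JD_Ju^J$. By (12), $D(q+z)=\sum_ik_i(z/q)^i$, so $D$ has a zero of order at least $d$ at $q$. Since $|D|\le2$ on the unit circle, the maximum principle applied to $D/\beta^d$ shows that $|D|\le2|\beta|^d$ throughout the unit disk.

Let $0<\tau\le1$. On the circle $|z|=\tau(1-q)$, we have $|\beta(q+z)|\le\tau/(1+q-q\tau)$. Bounding $k_i$ by Cauchy's estimate on that circle and substituting into (16), we obtain

$$W\le4\left(\frac\tau{1+q-q\tau}\right)^{2d}\sum_{i=d}^m\frac1{\binom mi(A\tau^2)^i}.$$

Choose $\tau$ so that $A\tau^2=2^{1/(1-\theta)}$. Then $\tau=O(\sqrt a)$, and $\tau\le1$ for small $a$. The denominators form a log-concave sequence, so the least of them occurs at $i=d$ or at $i=m$. It occurs at $i=d$, because $d\le\theta m$ implies $(A\tau^2)^{m-d}\ge2^m\ge\binom md$. Hence

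$$\frac1W\ge\frac1{4(m+1)}\binom md\big((1+q-q\tau)\sqrt A\big)^{2d}. \tag{22}$$

In both (21) and (22), $d/m\to\theta$, and so $\binom md^{1/m}\to\theta^{-\theta}(1-\theta)^{-(1-\theta)}$. Taking $m$th roots in Lemmas 1 and 3 proves the next theorem.

**THEOREM 2.**

Consider one block, and fix $\alpha$, $\omega$, and $q=a/b$. As $a\to0$, both $\liminf_{m\to\infty}(N^*)^{1/m}$ and $\limsup_{m\to\infty}(N^*)^{1/m}$ equal

$$\big(1+O(\sqrt a)\big)\,\frac{(1+q)^{2\theta}}{\theta^\theta(1-\theta)^{1-\theta}}\;a^{-\theta}. \tag{23}$$

The implied constant depends only on $q$.

For a wide range, the upper bound in (19) can exceed $1/p'$. A different score shows exactly when $1/p'$ can be improved. Consider one block with $a<b\le1$ fixed, and let

$$B=\frac{1-b}b,\qquad\Lambda=\max(A,A^2).$$

Suppose first that $b<1$. Put $\xi=B/(6\Lambda)$ and $\Phi(z)=\exp\big(m(\Lambda z^2-Bz/2)\big)$. Let $H(y)$ be the number of findings that a trial fails to reproduce, and define

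$$s(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\xi}z^{H(y)}\,\Phi(z)\,\frac{dz}z. \tag{24}$$

This score is real, by conjugate symmetry. We have $E_x(z^H)=w(x)\prod_j(1+r_jz)$, where $r_j=(1-x_j)/x_j\in[B,A]$.

In the resulting integral for $E_x(s)/w(x)$, the Gaussian decay of $\Phi$ allows us to move the line to $\operatorname{Re}z=-\xi$. The pole at $0$ contributes $1$. For $z=-\xi+\mathrm iv$, the inequality $|1+rz|\le\exp(r\operatorname{Re}z+r^2|z|^2/2)$ gives

$$\Big|\Phi(z)\prod_j(1+r_jz)\Big|\le\exp\Big(\frac m2\big(-B\xi+3\Lambda\xi^2-\Lambda v^2\big)\Big)=\exp\Big(-\frac{mB^2}{24\Lambda}-\frac{m\Lambda v^2}2\Big). \tag{25}$$

Since $|z|\ge\xi$ on this line, the relative bias is at most

$$\delta_m=\frac{e^{-mB^2/(24\Lambda)}}{\xi\sqrt{2\pi\Lambda m}},$$

which tends to zero. For $z=\xi+\mathrm iv$, the norm of $z^H$ in $L^2(P_a)$ is

$$\sqrt{p'}\,(1+A|z|^2)^{m/2}\le\sqrt{p'}\,e^{m\Lambda|z|^2/2}.$$

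Its product with $|\Phi(z)|$ is at most $\sqrt{p'}$ times the right side of (25). Minkowski's inequality applied to (24) therefore gives $M\le\delta_m^2/p'$. If $b=1$, we use the usual score, for which $M=1/p'$.

For a lower bound in either case, let $\Delta$ equal $q^m$ on the whole block, $-q^m$ on $\emptyset$, and zero elsewhere. This function is a witness as soon as $q^m\le\eta$, and

$$W\le q^{2m}(1+\rho^2)^m=p'\,(1+B^2/A)^m.$$

A final application of Lemmas 1 and 3 gives the following bounds.

**THEOREM 3.**

Consider one block, and fix $0<a<b\le1$, $\alpha$, and $\omega$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $m$,

$$\frac{c_1}{p'}\Big(1+\frac{B^2}A\Big)^{-m}\;\le\;N^*\;\le\;\frac{c_2}{p'}\exp\Big(-\frac{mB^2}{12\Lambda}\Big). \tag{26}$$

If $b=1$, then $B=0$ and $N^*$ has exactly the order $1/p'$. If $b<1$, then $N^*$ is exponentially smaller than $1/p'$. It is also exponentially larger than $\Gamma=(1+B)^{-m}/p'$, because $0<B<A$.

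The closest earlier work concerns population recovery, in which one estimates the mass of a hidden binary string from corrupted samples. Moitra and Saks [7], Polyanskiy, Suresh, and Wu [8], and De, O'Donnell, and Servedio [9] analyze that problem with linear scores, dual signed measures, and complex analysis. We have adopted their general plan, and the passage from a signed measure to a two-point test in Lemma 3 follows [8]. Their target is additive error in one hidden mass. Ours is relative error in an exponentially small probability, which leads to a different extremal problem.

The change of variable and truncation in (8) is an Euler transformation, a device that Efron and Thisted [10] used to estimate the number of unseen species. The basis in Lemma 4 is the classical discrete Laguerre basis [11]. Related results treat mixtures of binomial distributions [12], the role of the first unmatched moment in weak-signal models [13], and the degree needed to approximate exponentials in absolute error [14]. We have not found the exponent $(b-a)/(b+a)$ in that literature as a bound on the number of trials.

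## 3.0 Discussion

We have bounded, from both sides, the improvement that rescoring can bring to logic sampling. For many rare findings in a fixed number of ranges, each factor $a_j$ in the a priori bound of Chavez and Cooper can be raised to the power $\theta_j$, and the resulting exponent is optimal. The required information is the minimum and maximum of each finding's likelihood, which their analysis already uses. The score (8) depends only on the number of matches in a block, and its values can be tabulated with polynomially many real arithmetic operations.

Chavez and Cooper observed that error analyses based on estimates need successful trials before they can say whether a simulation is worthwhile. Signed scores remove that need. Fix a common range with $a<b<1$, and consider a network with $p=O(p')$. The run prescribed by Theorem 3 contains a successful trial only with exponentially small probability. By Lemma 1, it nevertheless estimates both the posterior and $p$ itself.

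Adaptive stopping, which they also proposed, does not evade the lower bounds. Suppose that a rule satisfies (2) and uses at most $n$ trials in expectation on every network. If we halt it after $\lceil2n/(\omega-\frac12)\rceil$ trials, Markov's inequality shows that its confidence remains at least $(\omega+\frac12)/2$. Our lower bounds therefore apply to $n$, up to a factor that depends only on $\omega$.

The lower bounds concern independent forward trials, and the networks in Lemma 3 have large tables. They do not cover algorithms that read the findings' tables, that hold the parents fixed while resimulating the findings, or that rely on the tables being small enough to learn. The exact growth rate of $N^*$ for fixed $a<b<1$ also remains open. Theorems 1 and 3 bound it, and Theorem 2 determines it only asymptotically as $a\to0$.

## 4.0 References

1. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.

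2. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988, pages 149-163.

3. R. Fung and K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. In *Uncertainty in Artificial Intelligence 5*, North-Holland, 1990.

4. R. D. Shachter and M. A. Peot. Simulation approaches to general probabilistic inference on belief networks. In *Uncertainty in Artificial Intelligence 5*, North-Holland, 1990.

5. P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 93:1-27, 1997.

6. J.-M. Marin, P. Pudlo, C. P. Robert, and R. J. Ryder. Approximate Bayesian computational methods. *Statistics and Computing*, 22:1167-1180, 2012.

7. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *Proceedings of the Fifty-fourth IEEE Symposium on Foundations of Computer Science*, 2013.

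8. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*, 2017. arXiv:1702.05574.

9. A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

10. B. Efron and R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, 63:435-447, 1976.

11. M. J. Gottlieb. Concerning some polynomials orthogonal on a finite or enumerable set of points. *American Journal of Mathematics*, 60:453-458, 1938.

12. K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. arXiv:1709.02707, 2017.

13. A. Balanov, T. Bendory, and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

14. A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.
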